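# Stabilizing a disturbed linear system using phone calls: the critical mean delay for every moment when delays are exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stabilizable linear system of any dimension, subject to bounded disturbances, whose sensor reaches the controller only through the timing of payload-free symbols. Each symbol suffers an exponentially distributed delay and is acknowledged on reception, and the sensor may use the acknowledgment times. For every $m>0$ we give an explicit critical value of the mean delay. Below it, a deterministic scheme keeps the $m$th moment of the state bounded. Above it, every causal scheme fails, even without disturbances. The case of equality is not decided. For a scalar system with gain $a$, the critical value is $(1+m)^{-1-1/m}/a$. For vector systems it is determined by two families of inequalities. The first compares volume growth with Rényi-type capacities of the channel. The second expresses a conflict between refining one hypothesis and suppressing another. The second family is redundant for $m\le 3$, but it is decisive for a planar example with $m=10$. Letting $m\to0$ recovers, for exponential delays, the timing-capacity threshold that Khojasteh, Franceschetti, and Ranade obtained for undisturbed scalar systems.

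**Index terms.** Timing channel, control with communication constraints, moment stability, anytime coding.

## I. INTRODUCTION

When a feedback loop is closed over a communication channel, a data-rate theorem tells how good the channel must be for the loop to be stabilized. The answer depends on the meaning of stability. Shannon capacity decides whether an undisturbed system can be driven to zero [2], [3]. Keeping a moment of the state bounded against persistent disturbances also constrains how quickly decoding errors are corrected [4], [5].

Khojasteh, Franceschetti, and Ranade [1] posed this question for the telephone signaling channel of Anantharam and Verdú [6], in which identical symbols are randomly delayed and only their timing conveys information. They treated convergence in probability for an undisturbed scalar system with gain $a$. Working with i.i.d. random codebooks, they showed that the timing capacity must satisfy $C\ge a$, and that $C>a$ suffices when delays are exponential. They left open both the vector case and the notion of capacity appropriate to disturbances.

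We answer both questions for exponential delays, bounded disturbances, and moment stability. We allow the sensor to use the times of the acknowledgments, which in [1] serve only to prevent queuing. For a system matrix $A$ and any $m>0$, we define an explicit number $\mu_m(A)$. The $m$th moment can be stabilized if the mean delay is smaller than $1/\mu_m(A)$, and cannot be if it is larger. For example, if $\lambda_1\ge\dots\ge\lambda_d$ are the nonnegative real parts of the eigenvalues of $A$, then
$$\mu_2(A)=\max_{1\le k\le d}\,(\lambda_1+\dots+\lambda_k)\Big(1+\frac2k\Big)^{1+k/2}.$$
For high moments a further condition enters, which does not follow from volume growth. Table I places the result among earlier ones.

**Table I.** Some data-rate theorems for noisy channels.

| Work | System | Disturbance | Channel | Stability | Criterion |
|---|---|---|---|---|---|
| [2], [3] | vector | none | discrete memoryless | almost sure | Shannon capacity |
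| [4], [5] | vector | bounded | noisy | $m$th moment | anytime rate region, defined operationally |
| [7] | vector | unbounded | random-rate bit pipe | mean square | explicit, tight for scalar systems |
| [1] | scalar | none | timing | in probability | timing capacity |
| This paper | vector | bounded | timing, exponential delay | $m$th moment | explicit threshold $\mu_m(A)$ |

Sahai and Mitter [4], [5] reduced moment stabilization to the anytime transmission of several bit streams with different reliabilities. This leaves the anytime rate region of each channel to be found. For one stream, Sahai [9] proved the uncertainty-focusing bound and attained it on erasure channels and on channels with positive zero-error feedback capacity. Further anytime codes with feedback appear in [10]. For vector systems, necessary conditions indexed by sets of modes appear in [7], [8], and Xu, Mo, and Xie [8] attain them in dimension two for a lossy Gaussian channel.

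Block error exponents have been studied for the Poisson channel [11], [12] and for the exponential-server queue [13], two models linked in [14]. Recent work treats Rényi-type capacities of the queue with feedback [15] and fixed-length feedback reliability of discrete channels [16]. These works concern one message and one deadline. Event-triggered schemes that use timing against disturbances [17] assume bounded delays and also send a payload. We know of no earlier determination of the moment threshold for the exponential telephone channel, even for a scalar system.

Section II gives the model and Section III describes the results. Sections IV and V treat estimation and stabilization. Section VI compares the results with earlier work, Section VII evaluates examples, and Section VIII concludes. The two main proofs are in the Appendix.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $x^+=\max\{x,0\}$, $\ln^+x=(\ln x)^+$, and $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$. The letter $K$ denotes a finite constant, independent of time, whose value may change from line to line.

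## II. SYSTEM AND CHANNEL MODEL

The system is
$$\dot X(t)=AX(t)+BU(t)+V(t),\qquad X(t)\in\mathbb R^n, \tag{1}$$
with $(A,B)$ stabilizable. The initial state and the measurable disturbance are arbitrary subject to $|X(0)|\le L$ and $|V(t)|\le L$, where $L>0$ is known. We call such a pair admissible. The $m$th moment is *stabilized* if $\mathbb E|X(t)|^m$ is bounded uniformly over $t\ge0$ and over admissible pairs.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the nonnegative real parts of the eigenvalues of $A$, counted with algebraic multiplicity. We assume $\lambda_1>0$. For real $\kappa\in[1,d]$ put
$$\Lambda(\kappa)=\sum_{i=1}^d c_i\lambda_i,\qquad c_i=\min\{1,(\kappa-i+1)^+\}. \tag{2}$$
Thus $\Lambda$ interpolates the partial sums $\lambda_1+\dots+\lambda_k$ linearly, and $\Lambda(d)$ is the entropy rate of the system. Equivalently, $\Lambda(\kappa)$ is the maximum of $\sum_i c_i\lambda_i$ over weights $c_i\in[0,1]$ with sum $\kappa$.

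### A. The channel

The channel is that of [1], [6]. A symbol is received at time $\mathcal T_0=0$, and every reception is acknowledged at once. After reception $i-1$ the sensor waits a time $W_i\in[0,\infty]$ and sends a symbol, which is delayed by $S_i$. The receiver observes
$$D_i=W_i+S_i,\qquad \mathcal T_i=D_1+\dots+D_i. \tag{3}$$
Throughout, the $S_i$ are i.i.d. exponential with mean $1/\mu$, independent of the initial state and the disturbance.

### B. Capacity of the channel

The timing capacity is $C=\mu/e$ nats per unit time [6]. We need two finer quantities. For $\rho>0$ let
$$E_0(\rho)=\max_{0\le\theta\le1}(\theta-\theta^{1+\rho})=\rho\,(1+\rho)^{-1-1/\rho}, \tag{4}$$
and let $E_0(0)=0$. This is Gallager's function for the ideal Poisson channel with unit peak intensity [11]. The Rényi-type capacity $\mu E_0(\rho)/\rho$ tends to $C$ as $\rho\to0$.

For $\rho\ge0$ and $0\le s\le1$ let
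$$G_\rho(s)=\max\{s,\;1-s+g_\rho(s)\}, \tag{5}$$
where
$$g_\rho(s)=\begin{cases}\big(s-\frac1{1+\rho}\big)(1+\rho)^{-1/(s(1+\rho)-1)},& s(1+\rho)>1,\\ 0,&\text{otherwise.}\end{cases}$$
The function $G$ is continuous and $G_\rho(s)\ge\max\{s,1-s\}$. Differentiation shows that, for $s>0$,
$$g_\rho(s)=\max_{0\le\theta\le1}\big(s\theta-\theta^{s(1+\rho)}\big). \tag{6}$$

### C. The sensor

The sensor measures the state exactly. It chooses $W_i$ as a measurable function of the state trajectory and the reception times up to $\mathcal T_{i-1}$. In the necessary conditions it may also use an independent random seed shared with the controller. The sufficient conditions use no seed.

### D. The controller

The input $U(t)$ is a measurable function of the reception times up to $t$ and of the seed, if there is one. We place no limit on memory or computation at either end.

## III. MAIN RESULTS

**Definition 1.** For $m>0$, the *critical rate* is $\mu_m(A)=\max\{\mu_m^{\rm vol},\mu_m^{\rm pair}\}$, where
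$$\mu_m^{\rm vol}=\max_{1\le\kappa\le d}\frac{m\Lambda(\kappa)/\kappa}{E_0(m/\kappa)}=\max_{1\le\kappa\le d}\Lambda(\kappa)\Big(1+\frac m\kappa\Big)^{1+\kappa/m}, \tag{7}$$
$$\mu_m^{\rm pair}=\max_{1\le\kappa\le d,\ 0\le s\le1}\frac{m\,[\,s\Lambda(\kappa)/\kappa+(1-s)\lambda_1\,]}{G_{m/\kappa}(s)}. \tag{8}$$

We prove that $\mu\ge\mu_m(A)$ is necessary for stabilizing the $m$th moment (Theorem 3), and that $\mu>\mu_m(A)$ is sufficient (Theorem 4). The formula often simplifies.

**Lemma 1.**

1. The maximum in (7) is attained at an integer $\kappa$.
2. If $m\le3$, or if $\lambda_1=\lambda_d$, then $\mu_m(A)=\mu_m^{\rm vol}$.
3. $\mu_m(A)\to e\Lambda(d)$ as $m\to0$.

*Proof.* Let $c(y)=(y/(1+y))^{1+y}$ and $\rho=1/y$. Then
$$c''(y)/c(y)=(\rho-\ln(1+\rho))^2-\rho^3/(1+\rho).$$
This is negative because $0\le\rho-\ln(1+\rho)\le\rho^2/(1+\rho)$. So $c$ is concave, while $\Lambda$ is linear between integers. An inequality $\Lambda(\kappa)\le\mu\,c(\kappa/m)$ that holds at the integers therefore holds on $[1,d]$. This proves 1.

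Since $G\ge1/2$ and $\Lambda(\kappa)/\kappa\le\lambda_1$, we have $\mu_m^{\rm pair}\le2m\lambda_1$. For $m\le3$ we have $E_0(m)\le E_0(3)<1/2$, so $\mu_m^{\rm vol}\ge m\lambda_1/E_0(m)>2m\lambda_1$.

If $\lambda_1=\lambda_d$, the numerators in (7) and (8) coincide, and it is enough to show $G_\rho(s)\ge E_0(\rho)$. This is clear for $s=0$. For $s>0$, let $\theta_*$ attain (4) and take $\theta=\theta_*^{1/s}$ in (6). The arithmetic–geometric mean inequality gives
$$1-s+s\theta_*^{1/s}-\theta_*^{1+\rho}\ge\theta_*-\theta_*^{1+\rho}.$$
This proves 2. Statement 3 follows from 2 and (7). ∎

### A. Necessary condition

We follow two functionals of the likelihood of the initial state. The first is an $L^{1/(1+\rho)}$ quasi-norm, as in Arikan's guessing inequality [18] and its use with feedback in [19]. No sensor can make its mean decay faster than $e^{-\mu E_0(\rho)t}$, and this gives (7).

For (8) we take two sets of initial states that are separated along the fastest mode. The receiver must locate the state accurately inside the more likely set, and must also make the other set very unlikely. Both tasks use the same reception times, and $\mu G_\rho(s)$ limits their weighted joint progress. The main step is to show that exchanging the roles of the two sets cannot evade this limit.

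### B. Sufficient condition

The state is converted into $d$ bit streams, as in [5], and the stream with the largest backlog is served first (compare [24]). A packet is sent by a tilted version of posterior matching [20], after a dither similar to the shift in [21]. Exponential delays keep the likelihood monotone, so a short header is enough to tell the receiver how many bits it has obtained.

The receiver guesses the headers and backtracks when a guess is refuted, in the manner of noisy tree search [23]. A wrong guess must be refuted quickly even while the receiver believes that data are flowing. We therefore interleave data symbols with two kinds of one-sided test, related to the confirmation signals of [27]. The choice among them is made by a potential function, following the idea of Blackwell approachability [22]. The inequality $\mu>\mu_m^{\rm pair}$ is what guarantees that a good choice always exists.

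## IV. THE ESTIMATION PROBLEM

Consider first the open-loop system
$$\dot X_e=AX_e+V,\qquad X_e(0)=X(0), \tag{9}$$
observed by the sensor. The receiver forms an estimate $\hat X_e(t)$ from the receptions up to time $t$.

### A. Necessary condition

**Theorem 1.** Let $m>0$ and let the delays be exponential with rate $\mu<\mu_m(A)$. Let $V=0$ and let $X(0)$ have a density. Then every sensor and estimator satisfy
$$\limsup_{t\to\infty}\frac1t\ln\mathbb E|X_e(t)-\hat X_e(t)|^m>0.$$

The proof is in Appendix B.

### B. Sufficient condition

**Theorem 2.** Let $m>0$ and let the delays be exponential with rate $\mu>\mu_m(A)$. There are a deterministic sensor that uses the acknowledgment times, an estimator, and a constant $K$ such that, for all $t\ge0$ and all admissible $X(0)$ and $V$,
$$\mathbb E\sup_{t\le t'\le t+1}|X_e(t')-\hat X_e(t')|^m\le K.$$

The proof is in Appendix C.

## V. THE STABILIZATION PROBLEM

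As in [1], we pass between the two problems through the decomposition
$$X=X_e+\zeta,\qquad \zeta(t)=\int_0^te^{A(t-t')}BU(t')\,dt'. \tag{10}$$
Both ends can compute $\zeta$ from the reception times and the seed.

### A. Necessary condition

**Theorem 3.** Let $m>0$ and let the delays be exponential with rate $\mu<\mu_m(A)$. Then the $m$th moment of (1) cannot be stabilized. Moreover, if $V=0$ and $X(0)$ has a density, every sensor and controller give $\limsup_{t\to\infty}t^{-1}\ln\mathbb E|X(t)|^m>0$.

*Proof.* By (10), a sensor that observes $X_e$ can simulate the closed-loop sensor. The estimate $\hat X_e=-\zeta$ has error $X$, so Theorem 1 gives the second claim. Taking $X(0)$ uniform on the ball of radius $L$ gives the first. ∎

### B. Sufficient condition

**Theorem 4.** Let $m>0$, let $(A,B)$ be stabilizable, and let the delays be exponential with rate $\mu>\mu_m(A)$. There are a deterministic sensor that uses the acknowledgment times, a controller, and a constant $K$ such that, for all $t\ge0$ and all admissible $X(0)$ and $V$,
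$$\mathbb E\sup_{t\le t'\le t+1}|X(t')|^m\le K.$$

*Proof.* The sensor applies Theorem 2 to $X_e=X-\zeta$. Choose $\Gamma$ with $A-B\Gamma$ Hurwitz and set $U=-\Gamma(\hat X_e+\zeta)$. Then
$$\dot X=(A-B\Gamma)X+B\Gamma(X_e-\hat X_e)+V.$$
Let $\varepsilon_l$ be the supremum of $|X_e-\hat X_e|$ on $[l,l+1]$. For some $c>0$ and every integer $k\ge0$,
$$\sup_{[k,k+1]}|X|\le K\Big(1+\sum_{l=0}^ke^{-c(k-l)}\varepsilon_l\Big).$$
The moments $\mathbb E\varepsilon_l^m$ are uniformly bounded. Conclude by Minkowski's inequality if $m\ge1$, and by subadditivity of $x\mapsto x^m$ if $m<1$. ∎

For exponential delays, the threshold of [1] follows for vector systems, with stronger conclusions on both sides.

**Corollary 1.** Let $V=0$, let $(A,B)$ be stabilizable, and let the delays be exponential, so that $C=\mu/e$.

1. If $C>\Lambda(d)$, there are a sensor using the acknowledgment times and a controller such that, for each $|X(0)|\le L$, almost surely $X(t)\to0$ exponentially fast.
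2. If $C<\Lambda(d)$ and $X(0)$ has a density, every sensor and controller give $\mathbb P(|X(k)|\le1)\to0$ as $k\to\infty$ through the integers.

*Proof.* For 1, Lemma 1 provides small $m,\epsilon>0$ such that $\mu>\mu_m(A+\epsilon I)$ and $(A+\epsilon I,B)$ is stabilizable. Apply Theorem 4 to the state $e^{\epsilon t}X$ with input $e^{\epsilon t}U$. This gives $\mathbb E\sup_{[k,k+1]}|X|^m\le Ke^{-m\epsilon k}$. Markov's inequality and the Borel–Cantelli lemma finish the proof. Statement 2 is proved at the end of Appendix B. ∎

## VI. COMPARISON WITH PREVIOUS WORK

### A. Comparison with the timing-capacity theorem

For exponential delays and a scalar system, [1] gives the threshold $a\,\mathbb E(S)=1/e$ for convergence in probability without disturbances. With bounded disturbances, Theorems 3 and 4 give the threshold
$$a\,\mathbb E(S)=(1+m)^{-1-1/m} \tag{11}$$
for the $m$th moment. Hence, throughout the range $a\,\mathbb E(S)<1/e$ of [1], some moment can be kept bounded despite disturbances.

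Our necessary conditions cover all causal sensors, with no restriction to i.i.d. codebooks. In two respects our results do not contain those of [1]: its necessary condition allows other delay distributions, and its encoder does not use the acknowledgment times.

### B. Comparison with anytime coding

The scalar threshold $a=\mu E_0(m)/m$ has the form of the uncertainty-focusing bound [9]. At $m=1$ it equals the cutoff rate $\mu/4$ of the exponential-server queue [13].

The scheme of [9] that attains the focusing bound relies on error-free flow-control messages. On the present channel such messages are too slow for high moments. Lemma 2 below, with $\rho=0$ and $s=1/2$, and the Cauchy–Schwarz inequality show that two messages both remain possible at time $t$ with probability at least $e^{-\mu t/2}$ under one of them. Yet (11) allows $ma$ to approach $\mu$ as $m$ grows. For this reason our receiver acts on headers before they are certain.

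### C. Comparison with conditions for vector systems

The inequalities $\mu\ge\mu_m^{\rm vol}$ are the timing-channel counterpart of the necessary conditions in [7], [8]. By Lemma 1 and Theorem 4, their strict form is sufficient in every dimension when $m\le3$, which includes mean-square stability. The next section shows that it is not sufficient for all $m$.

## VII. NUMERICAL EXAMPLE

For a scalar system, (11) gives the following critical values.

| $m$ | $\to0$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $a\,\mathbb E(S)$ | 0.368 | 0.250 | 0.192 | 0.134 | 0.0715 |

Now let $A=\operatorname{diag}(0.071,\,0.045)$, $B=I$, $m=10$, and $\mu=1$. Then
$$\mu_{10}^{\rm vol}=\max\{0.071\cdot11^{1.1},\ 0.116\cdot6^{1.2}\}<0.996,$$
so every volume condition holds strictly. However, $\kappa=2$ and $s=1/2$ in (8) give
$$\mu_{10}^{\rm pair}\ge\frac{0.645}{\frac12+\frac1{3\sqrt6}}>1.01.$$
By Theorem 3, the tenth moment of this system cannot be stabilized.

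## VIII. CONCLUSION AND OUTLOOK

For the telephone signaling channel with exponential delays and usable acknowledgments, we have found the critical mean delay for every moment and every stabilizable linear system with bounded disturbances. Several questions remain.

**The boundary.** We do not decide the case $\mu=\mu_m(A)$.

**Other delays and disturbances.** The necessary condition uses the memorylessness of the delay, and the source code uses the bound on the disturbance.

**Simpler sensors.** Our scheme needs exact reception times and growing memory. We do not know the moment threshold for sensors that ignore the acknowledgment times.

## APPENDIX

### A. Roadmap of the proofs

By rescaling time we assume $\mu=1$ throughout. For Theorem 1, Lemma 2 limits how fast certain likelihood functionals can decay, and Lemma 3 bounds them by the estimation cost. For Theorem 2, Lemmas 4 and 5 treat one symbol, Lemma 6 treats one packet, and Lemma 7 bounds the time lost to wrong headers. A drift argument for the backlogs completes the proof.

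### B. Proof of Theorem 1

Suppose the conclusion fails. Then
$$\mathcal E(k):=\mathbb E\big(1+|X_e(k)-\hat X_e(k)|\big)^m=e^{o(k)}$$
along the integers. Let $\mathcal E_\omega(k)$ be the same expectation conditioned on the seed $\omega$. The sum of $\mathcal E_\omega(k)/(k^2\mathcal E(k))$ over large $k$ has finite mean, so $\mathcal E_\omega(k)=e^{o(k)}$ for some $\omega$. We fix this seed, and the strategy becomes deterministic.

For an initial state $x$ and $t\in(\mathcal T_{i-1},\mathcal T_i]$, put
$$\chi_x(t)=\mathbf 1\{t>\mathcal T_{i-1}+W_i(x,\mathcal T_1,\dots,\mathcal T_{i-1})\}.$$
This is the intensity of the reception process given $X(0)=x$, as in [14]. Let $\mathbb Q$ be the law of a unit-rate Poisson process of receptions, with filtration $\mathcal F_t$. Multiplying the exponential densities shows that, on $\mathcal F_t$, the law of the receptions given $x$ has $\mathbb Q$-density
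$$\mathcal L_x(t)=\exp\Big(\int_0^t(1-\chi_x)\Big)\prod_{0<\mathcal T_i\le t}\chi_x(\mathcal T_i).$$
In particular,
$$\mathcal L_x(t')\le e^{t'-t}\mathcal L_x(t)\qquad(t\le t'). \tag{12}$$

**Lemma 2.** Let $\rho\ge0$ and $0<s<1$. Let $\pi,\pi'$ be finite measures on $\mathbb R^n$, which may depend on $\mathcal F_{t_0}$. Put
$$\Phi(t)=\Big(\int\mathcal L_x(t)^{\frac1{1+\rho}}d\pi\Big)^{1+\rho},\qquad p(t)=\int\mathcal L_x(t)\,d\pi',\qquad M=\Phi^sp^{1-s}.$$
Then, for $t_0\le t\le t'$,
$$\mathbb E_{\mathbb Q}[\Phi(t')\mid\mathcal F_t]\ge e^{-E_0(\rho)(t'-t)}\Phi(t),\qquad \mathbb E_{\mathbb Q}[M(t')\mid\mathcal F_t]\ge e^{-G_\rho(s)(t'-t)}M(t).$$

*Proof.* Zero is absorbing for each process. While $\Phi$ and $p$ are positive, let $\theta$ and $\theta'$ be the averages of $\chi_x(t)$ under the probability measures proportional to $\mathcal L_x(t-)^{1/(1+\rho)}d\pi$ and $\mathcal L_x(t-)\,d\pi'$, respectively.

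Between receptions, $\dot\Phi=(1-\theta)\Phi$ and $\dot p=(1-\theta')p$. At a reception, $\Phi$ is multiplied by $\theta^{1+\rho}$ and $p$ by $\theta'$. Receptions have unit rate under $\mathbb Q$. Hence the drift of $\Phi$ is $-(\theta-\theta^{1+\rho})\Phi$, and the drift of $M$ is
$$-\big(s\theta+(1-s)\theta'-\theta^{s(1+\rho)}\theta'^{\,1-s}\big)M.$$
The last bracket is convex in $\theta'$, so it is largest at $\theta'=0$ or $\theta'=1$. By (5) and (6), it is at most $G_\rho(s)$.

Given $\mathcal F_{t_0}$, the processes are bounded on bounded intervals by (12). Thus $e^{E_0(\rho)t}\Phi(t)$ and $e^{G_\rho(s)t}M(t)$ are submartingales from time $t_0$ on. ∎

Let $v$ be a unit left eigenvector of $A$, possibly complex, whose eigenvalue has real part $\lambda_1$. Since $X(0)$ has a density, there are $c>0$ and bounded sets $\Omega_1,\Omega_2$ of positive Lebesgue measure such that:

- the density is at least $c$ on both sets;
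- $|v^*(x_1-x_2)|\ge c$ for all $x_1\in\Omega_1$ and $x_2\in\Omega_2$.

To find them, intersect a positive-measure superlevel set of the density with small balls about two of its density points at which $v^*x$ differs.

Let $\pi_i$ be the uniform law on $\Omega_i$. Define $\Phi_i$ and $p_i$ as in Lemma 2 with $\pi=\pi'=\pi_i$, and set
$$Z(k)=\sum_{i=1}^2\int\mathcal L_x(k)\big(1+|e^{Ak}x-\hat X_e(k)|\big)^m\,d\pi_i.$$
Then
$$\mathbb E_{\mathbb Q}Z(k)\le K\mathcal E_\omega(k)=e^{o(k)}. \tag{13}$$

**Lemma 3.** Fix $\kappa\in[1,d]$ and put $\rho=m/\kappa$, $\bar\alpha=\rho\Lambda(\kappa)$, and $\alpha=m\lambda_1$. On every path,
$$e^{\bar\alpha k}\Phi_i(k)\le e^{o(k)}Z(k),\qquad e^{\alpha k}\min\{p_1(k),p_2(k)\}\le KZ(k), \tag{14}$$
where the term $o(k)$ is deterministic.

*Proof.* Write $y=\hat X_e(k)$. Hölder's inequality gives
$$\Phi_i(k)\le Z(k)\Big(\int(1+|e^{Ak}x-y|)^{-\kappa}d\pi_i\Big)^{\rho}.$$
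Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $e^{Ak}$. Yamamoto's theorem [25] states that the $k$th root of the $j$th singular value of the $k$th power of a matrix tends to the $j$th largest modulus of its eigenvalues. Thus $\varsigma_j=e^{\lambda_jk+o(k)}$ for $j\le d$.

Pass to the singular bases, in which $\Omega_i\subset[-R,R]^n$ for a fixed $R$. With the weights of (2), we have $(1+|z|)^{-\kappa}\le\prod_{j\le d}(1+|z_j|)^{-c_j}$. Jensen's inequality gives
$$\frac1{2R}\int_{-R}^R(1+|\varsigma_jx_j-y_j|)^{-c_j}dx_j\le\Big(\frac{\ln(1+\varsigma_jR)}{\varsigma_jR}\Big)^{c_j}.$$
Therefore, uniformly in $y$,
$$\int(1+|e^{Ak}x-y|)^{-\kappa}d\pi_i\le e^{-\Lambda(\kappa)k+o(k)}. \tag{15}$$
This proves the first bound. For the second, the sets $e^{Ak}\Omega_1$ and $e^{Ak}\Omega_2$ are at distance at least $ce^{\lambda_1k}$. So one of them lies entirely at distance at least $ce^{\lambda_1k}/2$ from $y$. ∎

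We now derive a contradiction from $\mu_m(A)>1$.

*Case 1: $\mu_m^{\rm vol}>1$.* Some $\kappa$ has $\bar\alpha>E_0(\rho)$. Lemmas 2 and 3 give $\mathbb E_{\mathbb Q}Z(k)\ge e^{(\bar\alpha-E_0(\rho))k-o(k)}$, contrary to (13).

*Case 2: $\mu_m^{\rm pair}>1$.* By continuity, there are $\kappa$ and $s\in(0,1)$ such that
$$\alpha_s:=s\bar\alpha+(1-s)\alpha=G_\rho(s)+\delta,\qquad\delta>0.$$
Note that $\alpha_s\le\alpha$.

*Step 1: identifying the more likely set.* Fix a large integer $T$. Let $i$ be an index maximizing $p_i(T)$, and let $j$ be the other index. Put $Y=p_i(T)^sp_j(T)^{1-s}$. Lemma 2 with parameters $0$ and $1/2$ gives
$$\mathbb E_{\mathbb Q}\sqrt{p_1(T)p_2(T)}\ge e^{-T/2}.$$
If $s\ge1/2$, then $Y\ge\sqrt{p_1(T)p_2(T)}$. If $s<1/2$, put $r=1/(2(1-s))<1$. Then $\sqrt{p_1(T)p_2(T)}=Y^rp_i(T)^{1-r}$, and we apply Hölder's inequality with $\mathbb E_{\mathbb Q}p_i(T)\le2$. In both cases,
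$$\mathbb E_{\mathbb Q}Y\ge\tfrac12e^{-\max\{s,1-s\}T}.$$
Outside the event $\mathcal A_T=\{p_i(T)\ge e^{-T}\}$ we have $Y<e^{-T}$. Since $\max\{s,1-s\}$ is less than $1$ and at most $G_\rho(s)$, for large $T$ we obtain
$$\mathbb E_{\mathbb Q}[Y;\mathcal A_T]\ge\tfrac14e^{-G_\rho(s)T}. \tag{16}$$

*Step 2: restarting at time $T$.* On $\mathcal A_T$, let $\tilde\Phi$ be the functional of Lemma 2 for the measure
$$d\pi=\big(\mathcal L_x(T)/p_i(T)\big)^{\rho/(1+\rho)}d\pi_i.$$
For $t\ge T$,
$$\tilde\Phi(T)=p_i(T),\qquad\tilde\Phi(t)\le p_i(t),\qquad\tilde\Phi(t)\le e^{2\rho T}\Phi_i(t). \tag{17}$$
The second relation is Hölder's inequality. The third uses $\mathcal L_x(T)\le e^T$.

For integers $k\ge T$, let $\mathcal A_k$ be the part of $\mathcal A_T$ on which $p_j(l)\le p_i(l)$ for all integers $l\in[T,k]$. Define
$$M=\tilde\Phi^sp_j^{1-s},\qquad R_k=e^{\alpha_sk}\,\mathbb E_{\mathbb Q}[M(k);\mathcal A_k].$$
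By (16), $R_T\ge e^{\delta T}/4$. On $\mathcal A_k$, $p_j(k)$ is the smaller of $p_1(k)$ and $p_2(k)$. So (13), (14), and (17) give, for fixed $T$,
$$R_k\le e^{o(k)}. \tag{18}$$

*Step 3: the loss when the order changes.* On $\mathcal A_k\setminus\mathcal A_{k+1}$, relations (17), (12), and (14) give
$$\tilde\Phi(k+1)\le p_i(k+1)<p_j(k+1)\le e\,p_j(k)\le Ke^{-\alpha k}Z(k).$$
Thus $e^{\alpha_s(k+1)}M(k+1)\le KZ(k)$ on this event, with $K$ independent of $T$. Together with Lemma 2, this yields
$$R_{k+1}\ge e^\delta R_k-K\,\mathbb E_{\mathbb Q}Z(k).$$
Iterating,
$$R_k\ge e^{\delta(k-T)}\Big(\tfrac14e^{\delta T}-K\sum_{l\ge T}e^{-\delta(l+1-T)}\,\mathbb E_{\mathbb Q}Z(l)\Big).$$
By (13), the sum is at most $e^{o(T)}$. So the bracket is positive for large $T$, and $R_k$ grows exponentially in $k$. This contradicts (18) and proves Theorem 1. ∎

*Proof of Corollary 1, statement 2.* We use a negative parameter, following Arimoto [26]. Reduce to estimation as in Theorem 3 and condition on the seed. Let $\pi$ be uniform on a bounded set $\Omega$ of positive measure on which the density of $X(0)$ is bounded above.

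For $-1<\rho<0$, the drift of $\Phi$ computed in Lemma 2 is $(\theta^{1+\rho}-\theta)\Phi$. This is at most $|\rho|\,C_\rho\Phi$, where $C_\rho=(1+\rho)^{-1-1/\rho}$. By the proof of (15) with $\kappa=d$, the set $\{x:|e^{Ak}x-\hat X_e(k)|\le1\}$ has $\pi$-measure at most $e^{-\Lambda(d)k+o(k)}$. Hölder's inequality now gives, uniformly in the seed,
$$\mathbb P(|X(k)|\le1,\ X(0)\in\Omega)\le K\,\mathbb E_{\mathbb Q}\Phi(k)\,e^{-|\rho|\Lambda(d)k+o(k)}\le e^{|\rho|(C_\rho-\Lambda(d))k+o(k)}.$$
Since $C_\rho\to1/e<\Lambda(d)$ as $\rho\to0$, the right side tends to zero for $\rho$ near $0$. Finally, $\Omega$ can be chosen with $\mathbb P(X(0)\in\Omega)$ arbitrarily close to $1$. ∎

### C. Proof of Theorem 2

The critical rate is continuous in $\lambda_1,\dots,\lambda_d$. Fix $\epsilon>0$ so that it remains below $1$ when each $\lambda_i$ is replaced by $\lambda_i'=\lambda_i+4\epsilon$, and let $\Lambda'$ be the corresponding function (2). In this proof we write
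$$\alpha=m\lambda_1',\qquad\rho=m/\kappa,\qquad\bar\alpha=\rho\Lambda'(\kappa),\qquad\alpha_s=s\bar\alpha+(1-s)\alpha.$$
For all $\kappa\in[1,d]$ and $s\in[0,1]$,
$$\bar\alpha<E_0(\rho),\qquad\alpha_s<G_\rho(s),\qquad\bar\alpha\le\alpha<1. \tag{19}$$

#### Source coding

Choose coordinates in which $A$ is block diagonal, with one block for the stable eigenvalues and one block for each distinct nonnegative real part. The stable part of $X_e$ is bounded. We estimate it by zero and omit it from now on.

Number the remaining coordinates so that coordinate $i$ lies in a block $A_i$ with real part $\lambda_i$. Then $\|e^{A_it}\|_\infty\le Ke^{(\lambda_i+\epsilon)t}$. Take a period $h$ so large that $\nu_i=\lceil(\lambda_i+2\epsilon)h/\ln2\rceil$ satisfies
$$2^{\nu_i}\ge2\|e^{A_ih}\|_\infty,\qquad r_i:=\nu_i\ln2/h\le\lambda_i'-\epsilon.$$

Let $\Delta$ bound, in the maximum norm, both $X_e(0)$ and the effect of the disturbance over one period. Put $\tilde X_0=0$. Suppose that $\|X_e((l-1)h)-\tilde X_{l-1}\|_\infty\le\Delta$. Then coordinate $i$ of $X_e(lh)-e^{Ah}\tilde X_{l-1}$ lies in $[-2^{\nu_i}\Delta,2^{\nu_i}\Delta]$.

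At time $lh$ the sensor divides this interval into $2^{\nu_i}$ equal cells and appends the index of the occupied cell to *stream $i$*. Let $q_l$ be the vector of the midpoints of these cells, and put $\tilde X_l=e^{Ah}\tilde X_{l-1}+q_l$. Then $\|X_e(lh)-\tilde X_l\|_\infty\le\Delta$, and the construction continues.

At time $t=lh$ the receiver takes its current guess of the streams, fills missing bits with zeros, and obtains vectors $\hat q_1,\dots,\hat q_l$. It sets
$$\hat X_e(t')=\sum_{j\le l}e^{A(t'-jh)}\hat q_j,\qquad t\le t'<t+h.$$
Suppose the first $k_i\le\nu_il$ bits of stream $i$ are correct. Then coordinate $i$ of $\hat q_j$ is correct for $j\le k_i/\nu_i$. All the $q_j$ and $\hat q_j$ are bounded, so summing a geometric series gives
$$\sup_{[t,t+h)}|X_e-\hat X_e|\le K\max_i\exp(r_it-k_i\ln2). \tag{20}$$

#### Channel coding: one symbol

Symbols are grouped into rounds. During a round the sensor has one of two roles, unknown to the receiver. It either *agrees*, and holds a point $u\in[0,1]$, or it *objects*. Both ends know a parameter $\kappa\in[1,d]$, and hence $\rho$ and $\bar\alpha$.

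A *move* is a rule for sending one symbol in each role. Let $f(u)$ be the joint density of the inter-reception times of the moves made so far in the round, when the sensor agrees and holds $u$. Initially $f\equiv1$. Put
$$\Phi=\Big(\int_0^1f(u)^{\frac1{1+\rho}}du\Big)^{1+\rho}.$$
While $\Phi>0$, let $F$ be the distribution function of the probability density proportional to $f^{1/(1+\rho)}$. There are three kinds of move, each with a parameter $w>0$.

- **Data move** $(\theta,w)$, with $0<\theta<1$. An objecting sensor sends at once. An agreeing sensor waits
$$W(u)=\min\Big\{w,\ \frac{1+\rho}\theta\ln^+\frac{1-\theta}{F(u)}\Big\}.$$
- **Objection test.** An objecting sensor sends at once, and an agreeing sensor waits $w$.
- **Agreement test.** An agreeing sensor sends at once, and an objecting sensor waits $w$.

**Lemma 4.** A move with outcome $D$ multiplies $\Phi$ by $\varphi(D)$, and $D$ has density $\psi(D)$ under objection, where:

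| Move | $\varphi(D)$ for $D<w$ | $\varphi(D)$ for $D\ge w$ | $\psi(D)$ |
|---|---|---|---|
| data | $\theta^{1+\rho}e^{-\theta D}$ | $e^{-\theta w-(D-w)}$ | $e^{-D}$ |
| objection test | $0$ | $e^{-(D-w)}$ | $e^{-D}$ |
| agreement test | $e^{-D}$ | $e^{-D}$ | $e^{-(D-w)}\mathbf 1\{D\ge w\}$ |

Moreover, while $\Phi>0$, the point $\underline u=\inf\{u:f(u)>0\}$ satisfies
$$\int_{\underline u}^1f(u)(u-\underline u)^\rho\,du\le\Phi. \tag{21}$$

*Proof.* Only the value of $\varphi$ for a data move needs a calculation. Put $c=1/(1+\rho)$. When $u$ has distribution function $F$, the variable $F(u)$ is uniform. Hence $W=0$ with probability $\theta$, and $W>x$ with probability $(1-\theta)e^{-c\theta x}$ for $0\le x<w$.

The move multiplies $f(u)$ by $e^{-(D-W(u))}\mathbf 1\{W(u)\le D\}$. For $D<w$ it follows that
$$\varphi(D)^c=\theta e^{-cD}+\int_0^D(1-\theta)c\theta e^{-c\theta x}e^{-c(D-x)}dx=\theta e^{-c\theta D}.$$
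For $D\ge w$, adding the atom at $w$ gives $\varphi(D)^c=e^{-c\theta w}e^{-c(D-w)}$.

In every move the waiting time is nonincreasing in $u$. By induction, $\{f>0\}$ is an interval with right endpoint $1$, and $f$ is nonincreasing on it. On this interval, therefore, $(u-\underline u)f(u)^c\le\Phi^c$. So $f(u)(u-\underline u)^\rho\le f(u)^c\Phi^{c\rho}$, and integration gives (21). ∎

Put $\mathsf a(D)=e^{\bar\alpha D}\varphi(D)$ and $\mathsf b(D)=e^{\alpha D}\psi(D)$. Both are at most $e^{w-(1-\alpha)D}$.

**Lemma 5.** There are a finite set of moves, $\beta\in(0,1]$, and $\gamma\in(0,1)$ with the following properties.

1. For each $(\kappa,s)\in[1,d]\times[0,1]$, some move in the set satisfies
$$\int_{\{\mathsf a\mathsf b>0\}}\big(s\,\mathsf a^\beta+(1-s)\,\mathsf b^\beta\big)^{1/\beta}dD\le\gamma. \tag{22}$$
2. For each $\kappa$, some data move in the set satisfies $\int\mathsf a\,dD\le\gamma$.

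*Proof.* As $\beta\downarrow0$, the integral in (22) decreases, by dominated convergence, to $I=\int_{\{\mathsf a\mathsf b>0\}}\mathsf a^s\mathsf b^{1-s}dD$. Put $c=s\theta+1-s-\alpha_s$. Lemma 4 gives
$$I=\begin{cases}\dfrac{e^{-(s-\alpha_s)w}}{1-\alpha_s}&\text{for the agreement test},\\[2mm] \dfrac{e^{-(1-s-\alpha_s)w}}{1-\alpha_s}&\text{for the objection test},\\[2mm] \theta^{s(1+\rho)}\dfrac{1-e^{-cw}}{c}+\dfrac{e^{-cw}}{1-\alpha_s}&\text{for a data move with }c>0.\end{cases}$$
By (19), (5), and (6), at least one of the following holds:

- $\alpha_s<s$;
- $\alpha_s<1-s$;
- $c>\theta^{s(1+\rho)}$ for some $\theta\in(0,1)$.

The corresponding move has $I<1$ for large $w$. The integral in (22) is then less than $1$ for some $\beta>0$.

For this move and this $\beta$, the integral is continuous in $(\kappa,s)$, so it stays below a constant less than $1$ on a neighborhood. Cover $[1,d]\times[0,1]$ by finitely many such neighborhoods, and take the smallest $\beta$ and the largest constant. This proves 1.

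For 2, take $s=1$ in the formula for a data move and use $\bar\alpha<E_0(\rho)$. Then use the compactness of $[1,d]$ in the same way, enlarging the set and $\gamma$ if necessary. ∎

Order the finite set, and always use the first move that qualifies. Let $\bar w$ be the largest $w$ in the set, and put
$$K_1=\frac{e^{\bar w}}{1-\alpha},\qquad P=\frac{2^{1/\beta}K_1}{(1-\gamma)(1-\alpha)}.$$
Every move in the set has $\int\mathsf a\le K_1$ and $\int\mathsf b\le K_1$.

#### Channel coding: one packet

Fix a positive integer $c_0$ with $2^{-mc_0/d}e^{\alpha\bar w}/(1-\alpha)\le\gamma$. For an integer $N$ to be chosen later, a *packet* consists of $\bar J=c_0N$ bits, read as a binary fraction $y\in[0,1)$.

A *data round* starts with one symbol that is sent at once in either role. Both ends learn its delay $S_0$. Let $\xi$ be the fractional part of $S_0$. An agreeing sensor sets $u=(y+\xi)/2$.

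Up to $N$ moves follow. Let $\mathsf A_j$ and $\mathsf B_j$ be the products of the factors $\mathsf a$ and $\mathsf b$ over the first $j$ moves, with $\mathsf A_0=\mathsf B_0=1$. Both ends know these numbers. After $j$ moves they apply the first of the following rules that is applicable.

1. If $\mathsf A_j=0$, the round ends and is *refuted*.
2. If $j=N$, the round ends and is *completed*.
3. If $\mathsf B_j>0$, they make a move satisfying (22) with $s=\mathsf A_j^\beta/(\mathsf A_j^\beta+\mathsf B_j^\beta)$.
4. If $\mathsf B_j=0$, they make a data move with $\int\mathsf a\le\gamma$.

A refutation requires an outcome $D<w$ in an objection test, so an agreeing sensor is never refuted.

After a completed round, both ends know $\underline y=2\underline u-\xi$. If the sensor agreed, then $\underline y\le y$. In that case let $J$ be the largest integer in $[1,\bar J]$ with $y-\underline y\le2^{-J}$, or $J=0$ if there is none.

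When $J\ge1$, the integer $\lfloor2^Jy\rfloor$ equals $\lfloor2^J\underline y\rfloor$ or $\lfloor2^J\underline y\rfloor+1$. So the first $J$ bits of the packet are determined by the reception times together with the *header*, which consists of $J$ and the parity of $\lfloor2^Jy\rfloor$. The header is written with $H=1+\lceil\log_2(\bar J+1)\rceil\ge2$ bits.

The duration $\tau$ of the round satisfies
$$\tau\le\bar\tau:=N\bar w+S_0+\dots+S_N, \tag{23}$$
where the delays are indexed from the start of the round.

**Lemma 6.** If the sensor objects, then
$$\mathbb E[e^{\alpha\tau};\text{refuted}]\le P,\qquad\mathbb E[e^{\alpha\tau};\text{completed}]\le P\gamma^N. \tag{24}$$
If it agrees, then
$$\mathbb E[e^{\bar\alpha\tau}2^{-\rho J}]\le K_2N\gamma^N, \tag{25}$$
where $K_2$ does not depend on $N$, $\kappa$, or the packet.

*Proof.* Integrals of $\mathsf A_j$ and $\mathsf B_j$ below are over the outcomes $(D_1,\dots,D_j)$ of the moves, with Lebesgue measure. Put $\Psi_j=(\mathsf A_j^\beta+\mathsf B_j^\beta)^{1/\beta}$. Under rule 3, $\Psi_{j+1}/\Psi_j$ is the integrand of (22). Hence
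$$\int_{\{\mathsf A_j\mathsf B_j>0\}}\Psi_j\le2^{1/\beta}\gamma^j. \tag{26}$$

Under objection, $\mathsf B_j$ is the density of the outcomes multiplied by $e^{\alpha(D_1+\dots+D_j)}$. Since $\mathsf B_j\le\Psi_j$, refutation at move $j+1$ contributes at most $2^{1/\beta}\gamma^jK_1$, and completion contributes at most $2^{1/\beta}\gamma^N$. The initial symbol contributes a factor $1/(1-\alpha)$. Summing over $j$ proves (24).

Next we bound $\int\mathsf A_N$ over completed rounds. The outcomes with $\mathsf B_N>0$ contribute at most $2^{1/\beta}\gamma^N$. By (26) and rule 4, those on which $\mathsf B$ first vanishes at move $j+1$ contribute at most $2^{1/\beta}\gamma^jK_1\gamma^{N-j-1}$. So $\int\mathsf A_N\le KN\gamma^N$. Here and in the rest of this proof, $K$ is independent of $N$, $\kappa$, and $y$.

Let $\Theta(u)$ be the mean of $e^{\bar\alpha(\tau-S_0)}(u-\underline u)^\rho$ when the sensor agrees and holds $u$. The choice of moves does not depend on $S_0$. By (21),
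$$\int_0^1\Theta(u)\,du\le\int\mathsf A_N\le KN\gamma^N.$$
Splitting $S_0$ into its integer and fractional parts gives, for each $y$,
$$\mathbb E[e^{\bar\alpha\tau}(u-\underline u)^\rho]\le\sum_{l\ge0}e^{-(1-\alpha)l}\int_0^1\Theta\Big(\frac{y+\xi}2\Big)d\xi\le KN\gamma^N.$$

If $J<\bar J$, then $2^{-J}<2(y-\underline y)=4(u-\underline u)$, and $4^\rho\le4^m$. By (23) and the choice of $c_0$, the event $J=\bar J$ contributes at most $2^{-m\bar J/d}\,\mathbb Ee^{\alpha\bar\tau}\le\gamma^N/(1-\alpha)$. This proves (25). ∎

#### Anytime decoding

The receiver finds the headers by depth-first search in the tree of finite binary strings. A string is read as a sequence of $H$-bit headers, the last of which may be incomplete.

A node whose length is a multiple of $H$ is a *data node*, and its round is a data round. The next $H$ bits are a guess of the header of that round. At any other node, the round is a single objection test with parameter $w'$. It is refuted if $D<w'$ and completed otherwise. We fix $w'\ge1$, independently of $N$, so that
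$$\frac{e^{-(1-\alpha)w'}}{1-\alpha}\le\frac1{4P}.$$

The receiver starts by visiting the empty string, with the following recursive rule.

> **Visit $\mathsf v$.** Run the round of $\mathsf v$ and store its reception times. If it is refuted, return. Otherwise visit $\mathsf v0$, then visit $\mathsf v1$, then return.

The empty string is *true*. Once the round of a true data node is completed, its actual header determines the next $H$ true nodes. All other nodes are *false*. The sensor follows the search through the acknowledgments. It agrees at true nodes and objects at false ones. Since true nodes are never refuted, a visit to a true node never returns.

The receiver's current guess of the streams is obtained by decoding the complete headers in the current node and concatenating the resulting bits in each stream. For a false header, the field $J$ is truncated to $\bar J$ and the decoded integer is reduced modulo $2^J$.

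**Lemma 7.** Suppose $P\gamma^N\le1/(4P)$. Given any past, a visit to a false node returns almost surely, and its duration $\tau_{\rm f}$ satisfies $\mathbb Ee^{\alpha\tau_{\rm f}}\le2P$.

*Proof.* The sensor objects throughout the visit. By (24) and the choice of $w'$, every round in it satisfies
$$\mathbb E[e^{\alpha\tau};\text{refuted}]\le P,\qquad\mathbb E[e^{\alpha\tau};\text{completed}]\le\frac1{4P}.$$
In particular, a round is completed with probability at most $1/4$. The expected number of nodes visited $l$ levels below the starting node is then at most $2^{-l}$, so the visit is finite almost surely.

Let $\phi_l$ be the supremum, over false nodes and pasts, of the mean of $e^{\alpha\tau_{\rm f}}$ restricted to the event that the visit uses at most $l$ levels. Then $\phi_0=0$ and $\phi_{l+1}\le P+\phi_l^2/(4P)$. By induction $\phi_l\le2P$, and monotone convergence concludes the proof. ∎

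Let $\tau'$ be the time from the end of a true data round to the start of the next true data round. Each header bit accounts for at most one visit to a false node and at most one objection test at a true node. At least one such test occurs, since $H\ge2$. Therefore, given the past at the end of the data round,
$$\tau'\ge1,\qquad\mathbb Ee^{\alpha\tau'}\le K_3^H,\qquad K_3=\frac{2Pe^{\alpha w'}}{1-\alpha}. \tag{27}$$

The constant $K_3$ does not depend on $N$, so $K_3^H$ grows only polynomially in $N$. We now fix $N$ so that
$$P\gamma^N\le\frac1{4P},\qquad K_3^HK_2N\gamma^N\le\frac18. \tag{28}$$
Since $\alpha<1$, we can then fix $\tau_0$, and after it $\eta>0$, so that
$$K_3^H\,\mathbb E[e^{\alpha\bar\tau};\bar\tau>\tau_0]\le\frac14,\qquad\frac{m\eta}8(\lambda_1'\tau_0+\bar J)^2\le\ln2. \tag{29}$$

#### Source-channel mapping

It remains to specify the packet and the parameter $\kappa$ of each data round. Suppose a data node is visited at time $t$. Let $k_i$ be the number of bits of stream $i$ that its headers declare delivered. Define the backlogs and weights
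$$z_i=r_it-k_i\ln2,\qquad\sigma_i=\frac{e^{\eta z_i}}{\sum_le^{\eta z_l}}.$$
Let $i^*$ be the first index maximizing $z_i$, and set $\kappa=1/\sigma_{i^*}\in[1,d]$.

If $z_{i^*}\ge(\bar J+\nu_1)\ln2$, the round is *active*. Stream $i^*$ then contains at least $\bar J$ bits beyond the first $k_{i^*}$, and the next $\bar J$ of them form the packet. The header of the round increases $k_{i^*}$ by $J$.

Otherwise the round is *idle*: the packet is zero, and the header changes no $k_i$. Both ends can compute $i^*$, $\kappa$, and whether the round is active, at every node.

#### Bounding the error

Let $0=t_0<t_1<\cdots$ be the starting times of the true data rounds, and let $\mathcal G_j$ be the past at time $t_j$. By (23) and (27),
$$t_{j+1}-t_j\ge1,\qquad\mathbb E[e^{\alpha(t_{j+1}-t_j)}\mid\mathcal G_j]\le K. \tag{30}$$
With $z_i(t_j)$ denoting the backlogs at the $j$th true data node, put
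$$Y_j=e^{m\epsilon t_j}\Big(\sum_ie^{\eta z_i(t_j)}\Big)^{m/\eta}.$$

Suppose round $j$ is active, and put $\delta_i=\lambda_i'\tau-\mathbf 1\{i=i^*\}J\ln2$. Since $r_i+\epsilon\le\lambda_i'$,
$$\frac{Y_{j+1}}{Y_j}\le e^{\alpha\tau'}e^{\Xi},\qquad\Xi=\frac m\eta\ln\sum_i\sigma_ie^{\eta\delta_i}.$$
We always have $\Xi\le\alpha\tau$.

The numbers $\kappa\sigma_i$ lie in $[0,1]$ and have sum $\kappa$, so $\sum_i\sigma_i\lambda_i'\le\Lambda'(\kappa)/\kappa$. The $\delta_i$ lie in an interval of length $\lambda_1'\tau+\bar J$. Hoeffding's lemma for the distribution $\sigma$ therefore gives
$$\Xi\le m\sum_i\sigma_i\delta_i+\frac{m\eta}8(\lambda_1'\tau+\bar J)^2\le\bar\alpha\tau-\rho J\ln2+\frac{m\eta}8(\lambda_1'\tau+\bar J)^2.$$
Use this bound when $\tau\le\tau_0$, and use $\Xi\le\alpha\tau$ otherwise. By (25) and (27)–(29),
$$\mathbb E[Y_{j+1}/Y_j\mid\mathcal G_j]\le K_3^H\big(2K_2N\gamma^N+\mathbb E[e^{\alpha\bar\tau};\bar\tau>\tau_0]\big)\le\tfrac12.$$

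If round $j$ is idle, then $Y_j\le Ke^{m\epsilon t_j}$ and $Y_{j+1}\le e^{\alpha(t_{j+1}-t_j)}Y_j$. So in both cases
$$\mathbb E[Y_{j+1}\mid\mathcal G_j]\le\tfrac12Y_j+Ke^{m\epsilon t_j}. \tag{31}$$

Let $\Sigma(t)=\sum_j\mathbb E[Y_j;t_j\le t]$. This is finite, because $t_j\ge j$ and $z_i(t_j)\le r_it_j$. The times $t_j$ are at least one unit apart, so (31) gives
$$\Sigma(t)\le Y_0+\sum_j\mathbb E[Y_{j+1};t_j\le t]\le Y_0+\tfrac12\Sigma(t)+Ke^{m\epsilon t}.$$
Hence $\Sigma(t)\le Ke^{m\epsilon t}$.

Finally, let $t$ be a multiple of $h$. On the event $t_j\le t<t_{j+1}$, the current node extends the $j$th true data node. All bits declared delivered at that node are therefore correct in the receiver's guess. By (20) and $mr_i\le\alpha-m\epsilon$,
$$\sup_{[t,t+h)}|X_e-\hat X_e|^m\le K\max_ie^{mz_i(t_j)}\,e^{(\alpha-m\epsilon)(t-t_j)}\le Ke^{-m\epsilon t}\,Y_j\,e^{\alpha(t_{j+1}-t_j)}.$$
Summing over $j$ and using (30), we obtain
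$$\mathbb E\sup_{[t,t+h)}|X_e-\hat X_e|^m\le Ke^{-m\epsilon t}\,\Sigma(t)\le K.$$
No constant depends on $X(0)$ or $V$, and any unit interval meets a bounded number of periods. This proves Theorem 2. ∎

## REFERENCES

[1] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[2] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[3] A. S. Matveev and A. V. Savkin, *Estimation and Control over Communication Networks*. Birkhäuser, 2009.

[4] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[5] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: Vector systems," arXiv:cs/0610146.

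[6] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[7] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

[8] L. Xu, Y. Mo, and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999.

[9] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138.

[10] N. Guo and V. Kostina, "Reliability function for streaming over a DMC with feedback," arXiv:2202.05770.

[11] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, no. 6, 1988.

[12] A. Lapidoth, "On the reliability function of the ideal Poisson channel with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, 1993.

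[13] E. Arikan, "On the reliability exponent of the exponential timing channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[14] R. Sundaresan and S. Verdú, "Capacity of queues via point-process channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[15] "Bits through queues with a hard packet budget," arXiv:2612.40354.

[16] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071.

[17] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[18] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[19] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," arXiv:1311.0195.

[20] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," arXiv:0909.4828.

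[21] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," arXiv:1311.0100.

[22] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[23] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[24] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[25] T. Yamamoto, "On the extreme values of the roots of matrices," *J. Math. Soc. Japan*, vol. 19, 1967.

[26] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, 1973.

[27] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, vol. 12, no. 4, 1976.
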